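\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{method}{Method}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}

\title{Solving Large-Scale Sparse Vertical Linear Complementarity Problems with $M$-Matrices in Subquadratic Time Using a Shifted Matrix-Splitting Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

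\begin{document}
\maketitle

\begin{abstract}
A randomized method is given for vertical linear complementarity problems whose representative matrices are all nonsingular $M$-matrices. Let $m$ be the number of nonzero coefficients, and let $\kappa$ be a known bound on the inverses of the normalized representative matrices. With high probability, the method reaches accuracy $\varepsilon$ in $m^{15/8}\log^{O(1)}(m\kappa/\varepsilon)$ arithmetic operations. It needs no symmetry, no special sparsity pattern and no fast matrix multiplication. The class includes every finite discounted Markov decision process. To our knowledge, all earlier bounds for this class with logarithmic dependence on $\kappa/\varepsilon$ are more than quadratic on sparse instances. The method follows a central path and solves each Newton system by a splitting with two shift matrices. The main step is to show that, after a preprocessing shared by many Newton systems, the shifted systems can be solved in nearly linear time.
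\end{abstract}

\noindent\textbf{Keywords:} Shifted splitting, Vertical linear complementarity problems, Markov decision processes, Large sparse systems.

\noindent\textbf{MSC Classification:} 90C33, 90C40, 65F10, 65F50

\section{Introduction}\label{sec1}

Let $A\in\R^{N\times n}$ and $q\in\R^N$, and let the row indices be partitioned into nonempty blocks $I_1,\dots,I_n$. The vertical linear complementarity problem $\operatorname{VLCP}(q,A)$, which goes back to Cottle and Dantzig \cite{CD}, asks for $z\in\R^n$ with
\begin{equation}\label{eq:vlcp}
f_i(z):=\min_{a\in I_i}\,(Az+q)_a=0,\qquad i=1,\dots,n.
\end{equation}
The ordinary linear complementarity problem (LCP) is the case in which block $i$ consists of $z_i$ and one other affine function. A choice $\pi$ of one row from each block gives a \emph{representative matrix} $A_\pi\in\R^{n\times n}$. We assume throughout that every $A_\pi$ is a nonsingular $M$-matrix. After scaling the rows, we may write
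\begin{equation}\label{eq:class}
A=E-P,\qquad P\ge0,\qquad A_\pi^{-1}\ge0\ \text{ and }\ \|A_\pi^{-1}\|_\infty\le\kappa\ \text{ for all }\pi.
\end{equation}
Here $E_{ai}=1$ if $a\in I_i$, and $E_{ai}=0$ otherwise. The rows of $P$ are denoted by $p_a^T$. The size of the problem is $m=N+\operatorname{nnz}(P)$, where $\operatorname{nnz}$ counts nonzero entries.

In this notation, \eqref{eq:vlcp} is the Bellman equation $z_i=\max_{a\in I_i}(p_a^Tz-q_a)$. A Markov decision process with discount factor $\gamma<1$ has this form with $\kappa=1/(1-\gamma)$ \cite{Put}. Monotone discretizations of optimal control problems are another source. Such problems are often sparse, and $\kappa$ grows with the time horizon or with the refinement of the mesh.

Splitting methods exploit sparsity. They include the modulus-based methods of Bai \cite{Bai}, which Mezzadri \cite{Mez} extended to vertical problems; see \cite{Rev} for a review of the LCP case. Their general iteration bounds, however, grow polynomially with $\kappa$. If $\Ot$ hides powers of $\log(m\kappa/\varepsilon)$, the Jacobi splitting, or value iteration, takes $\Ot(m\kappa)$ operations. Polynomial dependence on $\kappa$ also appears in the bounds for policy iteration \cite{Ye} and for variance-reduced value iteration \cite{JKSW}.

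Interior-point methods depend only logarithmically on $\kappa$, but the best bounds for them rely on dense linear algebra. Van den Brand et al.\ \cite{BLL} solve discounted problems in $\Ot(Nn+n^{2.5})$ operations. The method of Cohen, Lee and Song \cite{CLS} takes $\Ot(N^{2.38})$ operations with fast matrix multiplication. Subquadratic bounds are known under structural restrictions, such as two nonzero entries per row \cite{JKLS}, small separators \cite{DGLSY}, or an obstacle problem for a symmetric Laplacian \cite{CPW}. By contrast, a single linear system with an $M$-matrix can be solved in nearly linear time whatever its pattern \cite{CKK,AJSS}. We know of no earlier method that turns this into a subquadratic, or even quadratic, bound for the whole class \eqref{eq:class}.

Our starting point is the work of Sengar, Kumar and Deepmala \cite{SKD}. Following the shift-splitting idea of \cite{BYS}, they add a difference $\Omega_1-\Omega_2$ to both parts of a splitting for the LCP. In their experiments, the shift that often needs the fewest iterations takes the most time, because the shifted matrix is no longer triangular. They propose extending shifted splittings to implicit, horizontal and vertical problems.

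In this paper we treat the vertical problem. We place the two shifts in the Newton systems of a path-following method, instead of in the modulus equation. The shifted matrix is not triangular and need not be an $M$-matrix. We prove that its systems can nevertheless be solved in nearly linear time after preprocessing. The contributions are the following.
\begin{enumerate}
\item Under \eqref{eq:class}, with $\kappa$ known, a randomized algorithm finds $z$ with $\|z-z^*\|_\infty\le\varepsilon\|q\|_\infty$ in $\Ot(m^{15/8})$ arithmetic operations, where $z^*$ is the solution (Theorem~\ref{thm:main}).
\item The same bound holds for computing an $\varepsilon$-optimal policy of any discounted Markov decision process with $m$ nonzero transition probabilities and rewards in $[-1,1]$ (Corollary~\ref{cor:mdp}).
\item The bound comes from a structural property of the Newton matrices. After a reduction to bounded degree, each has the form $L^TB^TBL$ with an $M$-matrix $L$. For every $1\le s\le n$, the matrix $B$ is the sum of a matrix of norm $O(s)$ and a matrix of rank $\Ot(n/s)$ built from hitting probabilities of a random walk (Lemmas~\ref{lem:entry} and~\ref{lem:term}).
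\end{enumerate}

Several tools are taken from earlier work. The outer iteration is that of Roos and Vial \cite{RV}, with Karmarkar's delayed updating of the weights \cite{Kar}. Random terminal sets were used on undirected graphs to shorten random walks in \cite{DGGP} and to reduce their congestion in \cite{AMV}. The entry bound in Lemma~\ref{lem:entry} is close in spirit to the entrywise perturbation theory of Markov chains \cite{OC}. We also use entry sampling \cite{AM} and leverage-score sampling \cite{SS}. Nested, regularized low-rank preconditioners for general matrices appear in \cite{DMY}.

Section~\ref{sec2} fixes the notation and collects the tools. Section~\ref{sec3} describes the method, and Section~\ref{sec4} proves its convergence and bounds its cost. Section~\ref{sec5} gives applications, and Section~\ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

Inequalities, absolute values, positive parts and logarithms are taken componentwise, and $\one$ is the vector of ones. An unmarked norm is the Euclidean or spectral norm. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. We write $M\asymp M'$ if each is at most an absolute constant times the other in this order. We shall often use the implication
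\begin{equation}\label{eq:ridge}
\|U-V\|\le\lambda\quad\Longrightarrow\quad U^TU+\lambda^2I\asymp V^TV+\lambda^2I,
\end{equation}
which follows from $\|Uy\|^2\le2\|Vy\|^2+2\lambda^2\|y\|^2$. For $a\in I_i$, put $\supp(a)=\{i\}\cup\{j:P_{aj}>0\}$.

We count arithmetic operations on real numbers, including comparisons, square roots and random draws. Let $0<\varepsilon<1$ and $\Lambda=2m\kappa/\varepsilon$. The notation $\Ot$ hides a fixed power of $\log\Lambda$. A quantity is \emph{polynomially bounded} if it is at most $\Lambda^{O(1)}$. An error is \emph{negligible} if it can be made smaller than any prescribed fixed power of $1/\Lambda$ by adjusting constants. ``With high probability'' means that the failure probability is negligible.

\begin{definition}
A symmetric positive definite matrix is \emph{tame} if its norm and the norm of its inverse are polynomially bounded.
\end{definition}

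\begin{definition}
A matrix $U$ of polynomially bounded norm is \emph{available at cost $t$} if, for any unit vector $b$, the product $Ub$ can be computed with negligible error, with high probability, in $\Ot(t)$ operations. Here $t$ is at least of the order of the dimensions of $U$. Preprocessing is counted separately.
\end{definition}

Sums and products of a bounded number of matrices available at cost $t$ are again available at cost $t$. All constructions below are nested to a bounded depth, so the required accuracies can be fixed in advance.

\begin{lemma}[\cite{AJSS}, based on \cite{CKK}]\label{lem:solver}
Let $M$ be a nonsingular $M$-matrix with $O(m)$ nonzero entries. If polynomial bounds on $\|M\|$ and $\|M^{-1}\|$ are known, then $M^{-1}$ and $M^{-T}$ are available at cost $m$.
\end{lemma}

The failure probability in Lemma~\ref{lem:solver} is made negligible by checking the residual and repeating.

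\begin{lemma}[\cite{Tropp,Ach}]\label{lem:prob}
\begin{enumerate}
\item Let $Z_l$ be independent $p\times k$ random matrices with mean zero and $\|Z_l\|\le R$. Suppose that $\sum_l\mathbb{E}Z_lZ_l^T$ and $\sum_l\mathbb{E}Z_l^TZ_l$ have norm at most $v$. Then
\[
\Pr\Big(\Big\|\sum_lZ_l\Big\|\ge\eta\Big)\le(p+k)\exp\Big(-\frac{\eta^2/2}{v+R\eta/3}\Big).
\]
\item Let $J$ have $\ell$ rows and independent, uniformly random entries $\pm\ell^{-1/2}$. For fixed $y$, the inequalities $\frac12\|y\|^2\le\|Jy\|^2\le\frac32\|y\|^2$ hold with probability at least $1-2e^{-\ell/24}$.
\end{enumerate}
\end{lemma}

The next four lemmas are standard in substance. We prove them in the form needed here.

\begin{lemma}\label{lem:basic}
Under \eqref{eq:class}, problem \eqref{eq:vlcp} has a unique solution $z^*$, and $\|z-z^*\|_\infty\le\kappa\|f(z)\|_\infty$ for every $z$. There is a vector $u$ with $\one\le u\le\kappa\one$ and $Au\ge\one$. Moreover, $1+\|p_a\|_1\le\kappa$ for every row $a$.
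\end{lemma}

\begin{proof}
Among the vectors $z^\pi=-A_\pi^{-1}q_\pi$, take one with the largest sum of entries. Then $f(z^\pi)\le0$. If $\pi'$ attains the minima in $f(z^\pi)$, then $z^{\pi'}-z^\pi=-A_{\pi'}^{-1}f(z^\pi)\ge0$. Maximality forces $f(z^\pi)=0$.

If $\pi$ and $\pi^*$ attain the minima at $z$ and at a solution $z^*$, then
$A_{\pi^*}^{-1}f(z)\le z-z^*\le A_\pi^{-1}f(z)$.
This gives the error bound and uniqueness. For $u$, take the solution with $q=-\one$. The remaining bounds follow from $A_\pi^{-1}=\sum_{l\ge0}P_\pi^l\ge I+P_\pi$.
\end{proof}

\begin{lemma}\label{lem:degree}
In $O(m)$ operations, problem \eqref{eq:vlcp} can be replaced by one of size $O(m)$ whose solution contains $z^*$ as a subvector. The new problem has the same $\|q\|_\infty$ and satisfies \eqref{eq:class} with $O(m\kappa^3)$ in place of $\kappa$. In addition,
\begin{equation}\label{eq:degree}
|I_i|\le2,\qquad|\supp(a)|\le3,\qquad\#\{a:j\in\supp(a)\}\le4\qquad\text{for all }i,a,j.
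\end{equation}
\end{lemma}

\begin{proof}
Evaluate $\max_{a\in I_i}(p_a^Tz-q_a)$ by a circuit. A binary tree of copies sends each $z_j$ to its occurrences in $P$. Each occurrence is multiplied by its coefficient. Binary trees of additions form $p_a^Tz-q_a$, and a binary tree of maxima has $z_i$ as its output. Introduce a variable for each internal gate. A maximum gives a block of two rows, and any other gate gives a block of one row. Each variable is read at most twice, so \eqref{eq:degree} holds.

A representative matrix of the new problem selects one input of every maximum, and hence determines some $\pi$. Consider its linear system with a right-hand side between $0$ and $\one$. The internal variables can be eliminated in the order of evaluation. Each equals a nonnegative linear form in $z$ with coefficient sum at most $\kappa$, plus a number in $[0,O(m\kappa)]$. What remains is $A_\pi z=b$ with $0\le b\le O(m\kappa)\one$. The solution is therefore unique, nonnegative and $O(m\kappa^3)$ in every component.
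\end{proof}

\begin{lemma}[Second-order Richardson iteration; cf.\ \cite{GV}]\label{lem:rich}
Let $M$ and $Q$ be tame, and let the spectrum of $QM$ lie in a known interval $[\lambda,\chi\lambda]$, with $\chi$ polynomially bounded. If $Q$ and $QM$ are available at cost $t$, then $M^{-1}$ is available at cost $\sqrt\chi\,t$.
\end{lemma}

\begin{proof}
Start from $y^{(-1)}=y^{(0)}=0$ and iterate
\begin{equation}\label{eq:rich}
y^{(l+1)}=y^{(l)}+\omega\big(Qb-QMy^{(l)}\big)+\varrho^2\big(y^{(l)}-y^{(l-1)}\big),\qquad
\omega=\frac{4}{\lambda(1+\sqrt\chi)^2},\quad\varrho=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
\end{equation}
The matrix $QM$ is similar, through $Q^{1/2}$, to a symmetric matrix. For each eigenvalue, both characteristic roots of the error recurrence have modulus $\varrho$. Hence $\Ot(\sqrt\chi)$ steps give a negligible error. An error committed $l$ steps earlier is multiplied by at most $(l+1)\varrho^l$ in the norm $\|Q^{-1/2}\cdot\|$. These factors sum to at most $\chi$, so negligible errors in the products remain negligible.
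\end{proof}

\begin{lemma}\label{lem:wood}
Let $M_l=M_0+\sum_{j\le l}\pm v_jv_j^T$ be tame for $0\le l\le r$, with common bounds. Suppose that $M_0^{-1}$, $V_l=(v_1,\dots,v_l)$ and $V_l^T$ are available at cost $t$. If $\Ot(t+r^2)$ operations are spent when each $v_l$ arrives, then the current $M_l^{-1}$ is available at cost $t+r^2$.
\end{lemma}

\begin{proof}
Let $J_l$ be the diagonal matrix of signs, and put $W_l=J_l+V_l^TM_0^{-1}V_l$. The Woodbury identity gives
\[
M_l^{-1}=M_0^{-1}-M_0^{-1}V_lW_l^{-1}V_l^TM_0^{-1},\qquad
W_l^{-1}=J_l-J_lV_l^TM_l^{-1}V_lJ_l.
\]
The new row and column of $W_l$ cost $\Ot(t)$ operations, and the inverse is updated by bordering in $O(r^2)$ operations. The stored matrix is the exact inverse of a negligible perturbation of $W_l$. By the second identity, $\|W_l^{-1}\|$ is polynomially bounded, so the error in the stored matrix is negligible.
\end{proof}

\section{Shifted Matrix-Splitting Path-Following Method}\label{sec3}

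From now until Theorem~\ref{thm:main}, we assume \eqref{eq:degree} and $\|q\|_\infty=1$. In particular, $N$ and $m$ are $O(n)$. For a positive vector $x\in\R^N$ and a vector $c\in\R^N$, put
\[
X=\diag(x),\qquad H=A^TX^2A,\qquad\delta(x,c)=\min_y\|\one-X(Ay+c)\|.
\]

\begin{method}[\cite{RV} Centering step]\label{meth:center}
Compute the minimizer in $\delta(x,c)$ from the Newton system
\begin{equation}\label{eq:newton}
Hy=b,\qquad b=A^TX(\one-Xc).
\end{equation}
Set $d=\one-X(Ay+c)$ and $x^+=X(\one+d)$.
\end{method}

The centering steps are grouped into \emph{phases} of $T=\lceil n^{1/4}\rceil$ steps. At the start of a phase, set
\[
L=E^TXA,\qquad\widetilde x=x,\qquad\Theta=I\in\R^{n\times n}.
\]
Thus row $i$ of $L$ is the weighted sum of the rows in block $i$. The matrix $L$ stays fixed during the phase. Whenever $x_a/\widetilde x_a$ leaves $[\frac12,2]$ for some $a\in I_i$, we \emph{reset} row $a$ by setting $\widetilde x_a=x_a$ and $\Theta_{ii}=0$. With $\widetilde X=\diag(\widetilde x)$, the shift matrices are
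\[
\Omega_1=\alpha^2L^T\Theta L,\qquad\Omega_2=A^T(X^2-\widetilde X^2)A,\qquad\alpha=n^{3/8}.
\]
They define the splitting
\begin{equation}\label{eq:split}
H=\widehat H-(\Omega_1-\Omega_2),\qquad
\widehat H=H+\Omega_1-\Omega_2=A^T\widetilde X^2A+\alpha^2L^T\Theta L.
\end{equation}
The first shift makes systems with $\widehat H$ cheap to solve. The second makes $\widehat H$ change only by a matrix of small rank within a phase.

\begin{method}[Relaxed shifted matrix-splitting iteration]\label{meth:split}
Take $\omega$ and $\varrho$ from \eqref{eq:rich} with $\lambda=1/(12\alpha^2)$ and $\chi=48\alpha^2$. Starting from $y^{(-1)}=y^{(0)}=0$, compute $y^{(l+1)}$ from
\[
(H+\Omega_1-\Omega_2)\Big(y^{(l+1)}-y^{(l)}-\varrho^2\big(y^{(l)}-y^{(l-1)}\big)\Big)=\omega\big(b-Hy^{(l)}\big).
\]
\end{method}

All parameters are explicit, so no parameter search is needed. Algorithm~\ref{alg} combines the two methods.

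\begin{algorithm}[h]
\caption{The shifted matrix-splitting path-following method}\label{alg}
\begin{algorithmic}[1]
\Require $A$ satisfying \eqref{eq:class} and \eqref{eq:degree}, $q$ with $\|q\|_\infty=1$, the bound $\kappa$, and $\varepsilon$.
\Ensure An approximation $z$ to $z^*$.
\State Let row $i$ of $\bar A$ be the mean of the rows in block $i$, and solve $\bar A^Tw=\one$.
\State Set $x_a=w_i/|I_i|$ and $h_a=1/x_a$ for $a\in I_i$. Set $\theta=1+1/(8\sqrt N)$.
\State Let $t_0$ be the largest integer power of $\theta$ with $t_0\le1/(64n\kappa)$.
\State Let $t_1$ be the smallest integer power of $\theta$ with $t_1\ge6\kappa/\varepsilon$.
\For{$c=h,\ \theta^{-1}h,\ \dots,\ t_0h,\ t_0q,\ \theta t_0q,\ \dots,\ t_1q$}
\If{a phase begins}
\State Initialize $L$, $\widetilde x$ and $\Theta$, and run the preprocessing of Theorem~\ref{thm:shift}.
\Else
\State Make the required resets, and record them by Lemma~\ref{lem:wood}.
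\EndIf
\State Solve \eqref{eq:newton} with negligible error by Method~\ref{meth:split}, and replace $x$ by $x^+$.
\EndFor
\State \Return $z=y/t_1$, where $y$ is the last computed solution of \eqref{eq:newton}.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec4}

We first count the centering steps and the splitting iterations. We then analyze the shifted matrix through a random walk, and finally add up the costs.

Call $x>0$ \emph{admissible} if $\frac12\one\le A^Tx\le2\cdot\one$.

\begin{lemma}\label{lem:adm}
Let $x$ be admissible. Then $\|x\|_1\le2n\kappa$, and every block contains a row with $x_a\ge\frac14$. The matrix $L=E^TXA$ is a nonsingular $M$-matrix with column sums at least $\frac12$ and $\|L^{-1}\|_1\le2$. The matrix $H$ is tame.
\end{lemma}

\begin{proof}
With $u$ from Lemma~\ref{lem:basic}, we have $\|x\|_1\le x^TAu\le2n\kappa$. Also $E^Tx\ge A^Tx\ge\frac12\one$, and blocks have at most two rows. The off-diagonal entries of $L$ are nonpositive and $\one^TL=x^TA$, which gives the claims on $L$. Finally, $\|Ly\|^2\le2\|XAy\|^2$, so $H\succeq\frac12L^TL$.
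\end{proof}

\begin{theorem}\label{thm:outer}
Suppose that the linear systems in Algorithm~\ref{alg} are solved with negligible error. Then the algorithm makes $\Ot(\sqrt n)$ centering steps. Every iterate $x$ is admissible, every step satisfies $\|\log x^+-\log x\|\le1$, and the output satisfies $\|z-z^*\|_\infty\le\varepsilon$.
\end{theorem}

\begin{proof}
The number of steps follows from the choice of $\theta$, $t_0$ and $t_1$. Since $\bar Au\ge\one$, the matrix $\bar A$ is a nonsingular $M$-matrix with $\bar A^{-1}\ge I$ and $\|\bar A^{-1}\|_\infty\le\kappa$. Initially, therefore, $A^Tx-\one$ is negligible, $0<h\le3\cdot\one$, and $\delta(x,h)=0$.

We show by induction that $x$ is admissible and $\delta(x,c)\le\frac13$ before each step. If this holds, the computed $d$ satisfies $\|d\|\le0.35$. Hence $x^+>0$ and
\[
\|\log x^+-\log x\|\le\frac{\|d\|}{1-\|d\|}\le1.
\]
The change $A^Tx^+-A^Tx=b-Hy$ is negligible, and so is the sum of all such changes. Thus $x^+$ is admissible. Moreover,
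\[
1-x_a^+(Ay+c)_a=1-(1+d_a)(1-d_a)=d_a^2,
\]
so $\delta(x^+,c)\le\|d\|^2\le\frac18$.

If $c$ is next multiplied by $\vartheta=\theta^{\pm1}$, then
\[
\delta(x^+,\vartheta c)\le\vartheta\,\delta(x^+,c)+|1-\vartheta|\sqrt N\le\tfrac9{64}+\tfrac18<\tfrac13.
\]
If $c$ changes from $t_0h$ to $t_0q$, then $\delta$ increases by at most $t_0\|x^+\|_1\|h-q\|_\infty\le\frac18$. This completes the induction.

In the last step, $X(Az+q)=(\one-d)/t_1$. By Lemma~\ref{lem:adm}, $0\le f(z)\le(6/t_1)\one$. The error bound now follows from Lemma~\ref{lem:basic}.
\end{proof}

\begin{theorem}\label{thm:inner}
Under the assumptions of Theorem~\ref{thm:outer}, the matrix $\widehat H$ is tame at every step, and the spectrum of $\widehat H^{-1}H$ lies in $[1/(12\alpha^2),4]$. Hence Method~\ref{meth:split} needs $\Ot(\alpha)$ iterations. During one phase, $\widehat H$ undergoes $O(T^2)$ changes of the form $\pm vv^T$, where each $v$ has $O(1)$ nonzero entries.
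\end{theorem}

\begin{proof}
If $\Theta_{ii}=1$, no row of block $i$ has been reset, so $(Ly)_i=\sum_{a\in I_i}\widetilde x_a(Ay)_a$. It follows that $L^T\Theta L\preceq2A^T\widetilde X^2A$. Since $x/2\le\widetilde x\le2x$, we obtain
\[
\tfrac14H\preceq\widehat H\preceq4(1+2\alpha^2)H\preceq12\alpha^2H.
\]
The iteration count follows from Lemma~\ref{lem:rich}.

Let $\Delta_a$ be the total variation of $\log x_a$ during the phase. Theorem~\ref{thm:outer} and the triangle inequality give $\|\Delta\|\le T$. Row $a$ is reset at most $\lfloor\Delta_a/\log2\rfloor\le(\Delta_a/\log2)^2$ times, so there are at most $3T^2$ resets. Each changes the weight of one row of $A$, and of at most one row of $L$, in \eqref{eq:split}.
\end{proof}

It remains to solve systems with $\widehat H$. Fix the admissible vector $x$ at the start of a phase. Then
\begin{equation}\label{eq:factor}
\widehat H=L^T(\alpha^2I+B^TB)L,\qquad B=XAL^{-1}.
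\end{equation}

Consider the random walk on $\{1,\dots,n\}$ that moves from $j$ to $i\ne j$ with probability $-L_{ij}/L_{jj}$, and stops with the remaining probability. It is well defined because the column sums of $L$ are positive. The starting point counts as visited.

For $C\subseteq\{1,\dots,n\}$, let $R_C$ be the inverse of the principal submatrix of $L$ on the complement of $C$, extended by zero rows and columns on $C$. Put
\[
B_C=XAR_C,\qquad\Gamma_C=I-LR_C.
\]
Thus $B=B_\emptyset$. Since $0\le R_C\le L^{-1}$, Lemma~\ref{lem:solver} shows that $B_C$, $\Gamma_C$ and their transposes are available at cost $n$.

The rows of $\Gamma_C$ outside $C$ vanish. Expanding $R_C$ in a Neumann series shows that, for $i\in C$, the entry $\Gamma_C(i,j)$ is the probability that the walk from $j$ first enters $C$ at $i$. If $C\subseteq S$, then $R_CLR_S=R_S$, and therefore
\begin{equation}\label{eq:nested}
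B_C=B_S+B_C\Gamma_S.
\end{equation}
Finally, let $\Pi_C(i,j)$ be the probability that the walk from $j$ visits $i$ before any visit to $C$. This is zero if $i$ or $j$ lies in $C$. The entries of $\Pi_C$ do not increase when $C$ is enlarged.

The next lemma bounds $B_C$ by these probabilities. Its constant is independent of $x$ and $\kappa$.

\begin{lemma}\label{lem:entry}
For all $C$, $a$ and $j$,
\[
|B_C(a,j)|\le2\sum_{i\in\supp(a)}\Pi_C(i,j).
\]
\end{lemma}

\begin{proof}
We first prove that $|B_C(a,j)|\le2$. We may assume $j\notin C$. Let $y=R_Ce_j\ge0$, so that $B_C(a,j)=x_a(Ay)_a$. The vector $y$ vanishes on $C$, and $Ly$ agrees with $e_j$ outside $C$. Fix a block $I_i$. With $u$ from Lemma~\ref{lem:basic}, put
\[
\zeta=y_i/u_i\ge0,\qquad\psi=(y-\zeta u)_+.
\]
If $\psi_l>0$, then $l\notin C$, and every row $a\in I_l$ satisfies
\[
(A\psi)_a\le\big(A(y-\zeta u)\big)_a\le(Ay)_a.
\]
The total contribution of these blocks to $x^TA\psi$ is therefore at most $\sum_{l:\psi_l>0}(Ly)_l\le1$. If $\psi_l=0$, then $(A\psi)_a=-p_a^T\psi\le0$ for $a\in I_l$. This applies in particular to $l=i$. Since $A^Tx\ge0$, we conclude that
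\[
0\le x^TA\psi\le1-\sum_{a\in I_i}x_ap_a^T\psi.
\]
For $a\in I_i$ we also have
\[
(Ay)_a\ge\big(A(y-\zeta u)\big)_a=-p_a^T(y-\zeta u)\ge-p_a^T\psi.
\]
Hence the negative numbers among $B_C(a,j)$, $a\in I_i$, have sum at least $-1$. If $i\notin C$, all these numbers together have sum $0$ or $1$. If $i\in C$, none is positive, because $y_i=0$. In both cases, $|B_C(a,j)|\le2$.

Now fix $a$ and apply \eqref{eq:nested} with $S=C\cup\supp(a)$. Row $a$ of $B_S$ is zero, as are the columns of $B_C$ indexed by $C$. Thus
\[
B_C(a,j)=\sum_{i\in\supp(a)\setminus C}B_C(a,i)\,\Gamma_S(i,j).
\]
Since $\Gamma_S(i,j)\le\Pi_C(i,j)$ for these $i$, the result follows.
\end{proof}

A uniformly random set $C$ makes the column sums of $\Pi_C$ small. It need not control the row sums, since many walks may pass through the same index. We therefore sample in rounds, concentrating on the indices that are still visited too often.

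\begin{lemma}\label{lem:term}
Let $1\le s\le n$. With high probability, $\Ot(ns)$ operations produce a set $C$ of size $\Ot(n/s)$ such that every row sum and every column sum of $\Pi_C$ is at most $3s$. Consequently, for every $S\supseteq C$, the row and column sums of $|B_S|$ are at most $24s$, and $\|B_S\|\le24s$.
\end{lemma}

\begin{proof}
Let $\ell$ be a sufficiently large multiple of $\lceil\log\Lambda\rceil$. Start with $C=\emptyset$ and $\mathcal U=\{1,\dots,n\}$. If $|\mathcal U|\le16n/s$, add $\mathcal U$ to $C$ and stop. Otherwise put
\[
g=\Big\lceil\frac{|\mathcal U|s}{16n}\Big\rceil\le\frac{|\mathcal U|s}{8n},
\]
perform the following round, and repeat.
\begin{enumerate}
\item Make $\ell$ independent trials. In each, assign every element of $\mathcal U$ independently and uniformly to one of $g$ classes. For each class $Z$, compute $\Gamma_Z\one$. The \emph{load} of $i\in Z$ is
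\[
(\Gamma_Z\one)_i=(\Pi_{Z\setminus\{i\}}\one)_i.
\]
\item Add to $C$ the union of $\ell$ new random subsets of $\mathcal U$, each containing every element independently with probability $1/g$.
\item Remove from $\mathcal U$ each element whose computed load was at most $2s$ in at least half of the trials.
\end{enumerate}
The loads in one class sum to at most $n$. The loads in one trial thus sum to at most $|\mathcal U|s/8$, and at most $|\mathcal U|/8$ of them exceed $s$. The computed loads have error less than $s$. Hence at most $|\mathcal U|/4$ elements survive the round, and there are $O(\log n)$ rounds. A round uses $g\ell=\Ot(s)$ linear solves. By the Chernoff bound, it adds $O(\ell n/s)$ elements to $C$ with high probability.

For the row sums, condition on the earlier rounds and fix $i\in\mathcal U$. Let $\beta_i$ be the probability that $(\Pi_{Z}\one)_i\le3s$, where $Z$ is a random subset of $\mathcal U\setminus\{i\}$ of density $1/g$. The other members of the class of $i$ in a trial have exactly this distribution. If $\beta_i<\frac14$, Hoeffding's inequality shows that $i$ is removed with probability at most $e^{-\ell/8}$. If $\beta_i\ge\frac14$, then, except with probability $(3/4)^\ell$, one of the sets $Z$ added in step~2 satisfies $(\Pi_{Z\setminus\{i\}}\one)_i\le3s$. By monotonicity, every removed index therefore has $(\Pi_C\one)_i\le3s$ with high probability. An index that is never removed ends in $C$, and its row is zero.

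For the column sums, consider a set $Z$ added in the first round. (If there is no round, then $\Pi_C=0$.) Along any fixed trajectory, the expected number of distinct indices visited before $Z$ is at most
\[
\sum_{l\ge1}(1-1/g)^l\le g\le s.
\]
By Markov's inequality, a given column sum of $\Pi_Z$ exceeds $3s$ with probability at most $\frac13$. Since $C$ contains $\ell$ independent such sets, the same column sum of $\Pi_C$ exceeds $3s$ with probability at most $3^{-\ell}$.

The last assertion follows from Lemma~\ref{lem:entry}, condition \eqref{eq:degree} and $\|B_S\|^2\le\|B_S\|_1\|B_S\|_\infty$.
\end{proof}

By \eqref{eq:nested} and Lemma~\ref{lem:term}, the matrix $B$ is within $O(s)$ of a matrix of rank $\Ot(n/s)$. Low rank alone does not give a subquadratic bound. With a shift of size $s^2$, a dense treatment of the low-rank part would cost $\Ot(s(n+(n/s)^2))$ per Newton system, and this is at least $n^{3/2}$. The next lemma allows us to replace most of the dense part by sparse matrices.

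\begin{lemma}\label{lem:compress}
Let $F\in\R^{p\times k}$ and $\xi\in\R^k$ be given explicitly, where $k\le p=O(n)$ and
\[
\xi\ge\one,\qquad|F|\xi\le2\cdot\one,\qquad|F|^T\one\le2\xi.
\]
Let $1\le\tau\le n$. Then $\|F\|\le2$. With high probability, $\Ot(pk+p\tau^3)$ operations produce a matrix $\widetilde F$ with $\Ot(k\tau^2)$ nonzero entries such that
\[
K_F:=\widetilde F^T\widetilde F+\tau^{-2}I\asymp F^TF+\tau^{-2}I.
\]
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $(Fy)_a^2\le2\sum_j|F_{aj}|y_j^2/\xi_j$. Summing over $a$ yields $\|F\|\le2$.

We first make each row sparse. For each row $a$, make $\nu$ independent draws. A draw selects column $j$ with probability $|F_{aj}|\xi_j/2$, and selects nothing with the remaining probability. If $j$ is selected, the draw contributes the matrix
\[
\frac{2\operatorname{sign}(F_{aj})}{\nu\xi_j}\,e_ae_j^T.
\]
The sum $\widehat F$ of the contributions has mean $F$. Each centered contribution has norm at most $4/\nu$. The two variance matrices in Lemma~\ref{lem:prob}(1) are bounded by the uncentered second moments. These are diagonal, with entries
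\[
\frac2\nu\sum_j\frac{|F_{aj}|}{\xi_j}\le\frac4\nu
\qquad\text{and}\qquad
\frac2\nu\sum_a\frac{|F_{aj}|}{\xi_j}\le\frac4\nu,
\]
where the first bound uses $\xi\ge\one$. For a suitable $\nu=O(\tau^2\log\Lambda)$, we therefore have $\|F-\widehat F\|\le1/\tau$ with high probability. By \eqref{eq:ridge},
\[
M:=\widehat F^T\widehat F+\tau^{-2}I\asymp F^TF+\tau^{-2}I.
\]

We next reduce the number of rows. Let $\phi_a^T$ be the rows of $\widehat F$, and put $\lambda_a=\phi_a^TM^{-1}\phi_a$. Then $\sum_a\lambda_a\le k$. Let $G$ consist of $\widehat F$ stacked above $\tau^{-1}I$, so that $\lambda_a=\|GM^{-1}\phi_a\|^2$. Compute $JGM^{-1}$ for a random sign matrix $J$ with $O(\log\Lambda)$ rows. The condition number of $M$ is $O(\tau^2)$, so this takes $\Ot(p\tau^3)$ operations by Lemma~\ref{lem:rich}. By Lemma~\ref{lem:prob}(2), it yields numbers $\lambda_a'$ with
\[
\lambda_a\le\lambda_a'\le4\lambda_a+1/p.
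\]

Let $\ell$ be a large multiple of $\log\Lambda$. Keep row $a$ independently with probability $\beta_a=\min\{1,\ell\lambda_a'\}$, and divide each kept row by $\sqrt{\beta_a}$. Call the result $\widetilde F$. The matrix
\[
M^{-1/2}\big(\widetilde F^T\widetilde F-\widehat F^T\widehat F\big)M^{-1/2}
\]
is a sum of independent centered terms of norm at most $1/\ell$, with total variance at most $1/\ell$. By Lemma~\ref{lem:prob}(1), its norm is at most $\frac12$ with high probability. Hence $K_F\asymp M$. With high probability $O(k\ell)$ rows are kept, and each has at most $\nu$ nonzero entries.
\end{proof}

\begin{theorem}\label{thm:shift}
Assume \eqref{eq:class} and \eqref{eq:degree}. Let $x$ be admissible, and let $\alpha=n^{3/8}$. With high probability, after $\Ot(n^{13/8})$ operations of preprocessing, the inverse of $A^TX^2A+\alpha^2L^TL$ is available at cost $n$.
\end{theorem}

\begin{proof}
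By \eqref{eq:factor} and Lemma~\ref{lem:solver}, it suffices to treat $\alpha^2I+B^TB$. Put $\sigma=n^{1/2}$ and $\tau=\sigma/\alpha=n^{1/8}$. Let $C$ be the set from Lemma~\ref{lem:term} for $s=\sigma$. Let $S$ be the union of $C$ and the set from that lemma for $s=\alpha$. Then
\[
|C|=\Ot(n^{1/2}),\qquad k:=|S|=\Ot(n^{5/8}),\qquad\|B_S\|\le24\alpha.
\]

\emph{Step 1: factorization of $B_C-B_S$.}
For $l\in S$, let $\xi_l=(\Gamma_S\one)_l^{1/2}$. Since $\Gamma_S(l,l)=1$, we have $\xi\ge\one$. Define $F\in\R^{N\times k}$ and $Y\in\R^{n\times k}$ by
\[
F_{al}=\frac{B_C(a,l)\,\xi_l}{24\sigma},\qquad Y_{jl}=\frac{\Gamma_S(l,j)}{\xi_l},\qquad l\in S.
\]
Then \eqref{eq:nested} reads
\begin{equation}\label{eq:middle}
B_C=B_S+24\sigma FY^T.
\end{equation}
The columns of $\Gamma_S$ sum to at most one, so $Y\xi\le\one$. By definition, $Y^T\one=\xi$. Lemma~\ref{lem:term} gives $|F|^T\one\le\xi$.

To bound $|F|\xi$, we use
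\[
\sum_{l\in S}\Pi_C(i,l)\,\Gamma_S(l,j)\le\Pi_C(i,j).
\]
Indeed, the left side is the probability that the walk from $j$ first enters $S$ outside $C$, and from then on visits $i$ before $C$. Since $C\subseteq S$, such a walk has not met $C$ earlier. Lemma~\ref{lem:entry} now gives
\[
\sum_{l\in S}|B_C(a,l)|\,\xi_l^2
\le2\sum_{i\in\supp(a)}\sum_j\sum_{l\in S}\Pi_C(i,l)\,\Gamma_S(l,j)
\le2\sum_{i\in\supp(a)}(\Pi_C\one)_i\le18\sigma.
\]
Hence $|F|\xi\le\one$.

\emph{Step 2: compression.}
Compute $\xi$, $F$ and $Y$ with negligible error, rounding $\xi$ up to $\one$ if necessary. This takes $O(k)$ linear solves, or $\Ot(n^{13/8})$ operations. The computed quantities satisfy the hypotheses of Lemma~\ref{lem:compress}, and by \eqref{eq:ridge} their errors do not affect its conclusion. Within the same operation bound, we obtain
\[
K_F\asymp F^TF+\tau^{-2}I,\qquad K_Y\asymp Y^TY+\tau^{-2}I,
\]
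both available at cost $k\tau^2$. Put $K=\tau^2K_F$. Then $I\preceq K\preceq O(\tau^2)I$ and $\|K_Y\|=O(1)$. From \eqref{eq:ridge}, \eqref{eq:middle} and $\|Y\|\le2$, we get
\begin{equation}\label{eq:pre}
\alpha^2I+B_C^TB_C\asymp\alpha^2I+\sigma^2YF^TFY^T\asymp\alpha^2(I+YKY^T).
\end{equation}
From now on, $Y$ and $Y^T$ are applied through $\Gamma_S$, at cost $n$.

\emph{Step 3: inversion of $\alpha^2I+B_C^TB_C$.}
The matrix $K(K^{-1}+K_Y)=I+KK_Y$ is available at cost $k\tau^2$, and its spectrum lies in $[1,O(\tau^2)]$. Lemma~\ref{lem:rich} with $Q=K$ makes $(K^{-1}+K_Y)^{-1}$ available at cost
\[
k\tau^3=\Ot(n^{5/8}n^{3/8})=\Ot(n).
\]
With $Q=I$, the same lemma makes $K^{-1}$ available at this cost.

The eigenvalues of $K^{-1}$ are at least a constant times $\tau^{-2}$. Therefore
\[
K^{-1}+Y^TY\asymp K^{-1}+K_Y.
\]
Lemma~\ref{lem:rich}, now with $\chi=O(1)$, makes $(K^{-1}+Y^TY)^{-1}$ available at cost $n$. The same is then true of
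\[
(I+YKY^T)^{-1}=I-Y(K^{-1}+Y^TY)^{-1}Y^T.
\]
By \eqref{eq:pre} and one more use of Lemma~\ref{lem:rich} with $\chi=O(1)$, the inverse of $\alpha^2I+B_C^TB_C$ is available at cost $n$.

\emph{Step 4: passage from $B_C$ to $B$.}
By \eqref{eq:nested}, $B=B_C+UG$. Here $U$ consists of the columns of $B$ indexed by $C$, and $G$ consists of the rows of $\Gamma_C$ indexed by $C$. With $W=U^T(B_C+\frac12UG)$, we have
\[
B^TB=B_C^TB_C+\tfrac12(G+W)^T(G+W)-\tfrac12(G-W)^T(G-W).
\]
The matrices $G\pm W$ and their transposes are available at cost $n$. Thus $\alpha^2I+B^TB$ arises from $\alpha^2I+B_C^TB_C$ by $r=2|C|$ rank-one changes, and $r^2=\Ot(n)$. If the positive changes are made first, every intermediate matrix is at least $\alpha^2I$ and is tame. Lemma~\ref{lem:wood} completes the proof, with $\Ot(n^{3/2})$ further operations of preprocessing.
\end{proof}

We can now prove the main result, in which \eqref{eq:degree} is no longer assumed.

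\begin{theorem}\label{thm:main}
Let $A$ satisfy \eqref{eq:class} with a known bound $\kappa$, let $m=N+\operatorname{nnz}(P)$, and let $0<\varepsilon<1$. There is a randomized algorithm that, for any $q\in\R^N$, uses
\[
m^{15/8}\log^{O(1)}(2m\kappa/\varepsilon)
\]
arithmetic operations, up to a constant factor. With probability at least $1-\varepsilon/(2m\kappa)$, it returns $z$ such that
\[
\|z-z^*\|_\infty\le\varepsilon\|q\|_\infty,
\]
where $z^*$ is the solution of $\operatorname{VLCP}(q,A)$.
\end{theorem}

\begin{proof}
If $q=0$, return $0$. Otherwise scale $q$ so that $\|q\|_\infty=1$, and apply Lemma~\ref{lem:degree}. The new problem has $n=O(m)$ unknowns, and $\log\Lambda$ changes by at most a constant factor. Run Algorithm~\ref{alg}. Its first line costs $\Ot(n)$ operations by Lemma~\ref{lem:solver}.

Consider one phase. The preprocessing costs $\Ot(n^{13/8})$ operations by Theorem~\ref{thm:shift}. By Theorem~\ref{thm:inner}, the phase contains $r=O(T^2)=O(n^{1/2})$ sparse rank-one changes. At each step, make the positive changes first. Every intermediate matrix then dominates either the previous or the next $\widehat H$, and so is tame. By Lemma~\ref{lem:wood}, these changes cost $\Ot(n^{3/2})$ operations in total, and $\widehat H^{-1}$ remains available at cost $n$.

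By Theorem~\ref{thm:inner}, each Newton system therefore costs $\Ot(\alpha n)=\Ot(n^{11/8})$ operations. The $T$ systems of a phase cost $\Ot(n^{13/8})$ together.

By Theorem~\ref{thm:outer}, there are $\Ot(n^{1/2}/T)=\Ot(n^{1/4})$ phases, and the output has the required accuracy. The total cost is $\Ot(n^{15/8})$. Each randomized routine uses new random numbers and, conditionally on the past, fails with negligible probability. A union bound over the polynomially many calls gives the stated probability. The algorithm is stopped if it exceeds the operation bound.
\end{proof}

\begin{remark}
Lemma~\ref{lem:basic} gives $\|A\|_\infty\le\kappa$, and hence $\|f(z)\|_2\le\sqrt n\,\kappa\|z-z^*\|_\infty$. The same operation bound therefore achieves $\|f(z)\|_2\le\varepsilon\|q\|_\infty$. For the LCP, $\|f(z)\|_2$ is the residual used as the stopping criterion in \cite{Bai,SKD}, here applied to the normalized rows.
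\end{remark}

\section{Applications and Comparison}\label{sec5}

We apply Theorem~\ref{thm:main} to two families of problems and compare it with earlier bounds.

\subsection{Model Problems}

\begin{corollary}\label{cor:mdp}
Consider a finite Markov decision process with $m$ nonzero transition probabilities, rewards in $[-1,1]$ and discount factor $\gamma<1$. Let $0<\varepsilon<1$. With high probability, a deterministic policy whose value is within $\varepsilon$ of the optimum in every state can be computed in
\[
O\Big(m^{15/8}\log^{O(1)}\frac{2m}{(1-\gamma)\varepsilon}\Big)
\]
arithmetic operations.
\end{corollary}

\begin{proof}
Let $I_i$ be the actions of state $i$. Let $p_a$ be $\gamma$ times the transition distribution of action $a$, and let $-q_a$ be its reward. Then \eqref{eq:class} holds with $\kappa=1/(1-\gamma)$, the value of a policy $\pi$ is $z^\pi=-A_\pi^{-1}q_\pi$, and the optimal value is $z^*$.

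Compute $z$ with $\|z-z^*\|_\infty\le\eta=\varepsilon/(1+2\kappa)$, and let $\pi$ attain the minima in $f(z)$. Then $A_\pi(z-z^\pi)=f(z)$ and $\|f(z)\|_\infty\le2\eta$. Hence $\|z^\pi-z^*\|_\infty\le(1+2\kappa)\eta=\varepsilon$.
\end{proof}

The same proof applies without discounting if the expected number of steps before termination is at most a known $\kappa$, for every policy and every initial state.

\begin{example}[Implicit complementarity problem]
Consider the discrete quasi-variational inequality
\[
\min\{(I-P_0)z+q_0,\ z-\psi(z)\}=0,\qquad\psi_i(z)=\max_l\,(p_{il}^Tz+c_{il}).
\]
Suppose that the rows of $P_0$ and the finitely many vectors $p_{il}$ are nonnegative, with sums at most $\gamma<1$. Since $z_i-\psi_i(z)=\min_l(z_i-p_{il}^Tz-c_{il})$, this problem has the form \eqref{eq:vlcp} with $\kappa=1/(1-\gamma)$. Theorem~\ref{thm:main} applies, with $m$ equal to the total number of coefficients.
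\end{example}

\subsection{Results and Discussion}

Table~\ref{tab} lists bounds for discounted problems with $m=O(n)$ and an arbitrary sparsity pattern.

\begin{table}[h]
\centering
\caption{Operation bounds for $m=O(n)$, without logarithmic factors}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Ref. & Operations\\
\midrule
Value iteration & \cite{Put} & $n\kappa$\\
Interior-point method for dense instances & \cite{BLL} & $n^{2.5}$\\
Interior-point method with fast matrix multiplication & \cite{CLS} & $n^{2.38}$\\
Shifted matrix-splitting method & Theorem~\ref{thm:main} & $n^{1.875}$\\
\bottomrule
\end{tabular}
\end{table}

The new bound is the smallest in the table when $\kappa$ exceeds $n^{7/8}$ by more than logarithmic factors. It gives no improvement for well-conditioned problems, such as the test problems of \cite{SKD}, or for dense ones. The comparison is asymptotic. The hidden power of the logarithm is large, and no numerical experiments have been carried out.

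\section{Conclusions and Future Work}\label{sec6}

Vertical linear complementarity problems whose representative matrices are nonsingular $M$-matrices can be solved by a randomized method in $\Ot(m^{15/8})$ arithmetic operations, given a bound on the inverses. The dependence on that bound and on the accuracy is polylogarithmic. The shift $\Omega_1$ reduces each shifted system to $M$-matrix systems and to small systems indexed by the terminal sets of a random walk. The shift $\Omega_2$ lets one preprocessing serve about $n^{1/4}$ Newton systems.

We have no reason to believe that the exponent $15/8$ is optimal. A nearly linear solver for \eqref{eq:newton} itself would give $3/2$. Rounding errors have not been analyzed, and the bound is not strongly polynomial; see \cite{SLC} for an obstacle to such bounds for path-following methods. Lemma~\ref{lem:entry} uses both the sign pattern and the block structure of the rows. Horizontal problems, and vertical problems with $H_+$-matrices of mixed signs, are therefore not covered.

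\end{document}
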